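# Column Lengths Determine the Entrywise Error of a Gaussian Sketch up to a Sharp Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a product $A^TB$ is approximated by sketching, its largest entrywise error cannot be observed, and bootstrapping it takes time proportional to the number of entries. The change in the length of each column, however, can be observed exactly. We determine how much these changes reveal about the error. Suppose that the sketch is Gaussian, the columns have unit length, and $\delta_A\ge\delta_B$ are the largest errors in their squared lengths. To first order, the entrywise error then lies between $(\delta_A+\delta_B)/2$ and $\delta_A/\sqrt2+\delta_B/2$, and every value in this interval occurs. In particular, the worst entry of a sketched Gram matrix is at most $(1+\sqrt2)/2\approx1.207$ times as bad as its worst diagonal entry. For arbitrary columns, we obtain two-sided error bounds computable in nearly linear time. The main tool is a concavity theorem: the expected maximum of a Gaussian vector is concave in the covariance matrix once the law of the selected index is prescribed.

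**Keywords:** matrix sketching, error estimation, Gaussian comparison, convex order

## 1. Introduction

The accuracy of a sketched product depends on the input, often in ways that worst-case bounds miss. Lopes, Wang, and Mahoney (2019) proposed estimating it with the bootstrap. This paper studies another source of information, namely the few inner products whose exact values are cheap to obtain.

### 1.1 Sketched products

Let $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{n\times d'}$ have nonzero columns $a_j$ and $b_k$. Let $S\in\mathbb R^{t\times n}$ have independent $N(0,1/t)$ entries. The entrywise error of the sketched product is
$$\varepsilon_t=\|A^TS^TSB-A^TB\|_\infty ,$$
and $q_{1-\alpha}(t)$ denotes its $(1-\alpha)$-quantile. The method of Lopes et al. bootstraps an initial sketch with $t_0$ rows and rescales the result by $\sqrt{t_0/t}$. Each bootstrap sample forms a $d\times d'$ matrix, at a cost of order $t_0dd'$.

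### 1.2 Problem formulation

Suppose for now that all columns have unit length. The numbers
$$\delta_A=\max_j\big|\|Sa_j\|^2-1\big|,\qquad \delta_B=\max_k\big|\|Sb_k\|^2-1\big|$$
can be read from the sketches in time $O(t(d+d'))$. When $B=A$, the first is the error on the diagonal.

**The question.** *Which values of $\varepsilon_t$ are compatible with the observed $\delta_A$ and $\delta_B$?*

For a deterministic linear map, preserving the lengths of the columns says nothing about the angles between them. The usual polarization argument needs the lengths of all the vectors $a_j\pm b_k$, which brings back the quadratic cost. Any answer must therefore use the randomness of $S$.

### 1.3 Contributions

We answer the question to first order, with no assumption on the angles between columns. Define
$$\Psi(x,y)=\tfrac1{\sqrt2}\max(x,y)+\tfrac12\min(x,y).$$
The possible values of $\varepsilon_t$ fill the interval from $(\delta_A+\delta_B)/2$ to $\Psi(\delta_A,\delta_B)$ (Theorems 1 and 2). The bounds extend to columns of unequal length and to extrapolation from an initial sketch.

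The upper bound rests on a general concavity property of Gaussian maxima (Theorem 4). That property also gives a sharp convex-order bound for averages of arbitrarily dependent Gaussian vectors (Corollary 5).

### 1.4 Related work

The bootstrap approach has been extended to the operator norm (Lopes, Erichson, and Mahoney, 2023). Gaussian approximations for maxima have since been sharpened under general covariance (Lopes and Masini, 2026; Chernozhukov et al., 2026). These advances do not reduce the cost of a bootstrap sample. Balabanov and Nouy (2019) certify a sketch by comparing it with a second one.

Chevet's inequality and the majorizing measure theorem (see Talagrand, 2021) imply that $\varepsilon_t$ and $\delta_A+\delta_B$ have the same order, but they do not identify the constants. Exact comparisons are known for special index sets in spin glass theory. Bates and Sohn (2025) bound balanced multi-species models from below by single-species models, and our lower bound is an elementary comparison of the same kind. Chen, Issa, and Mourrat (2025) obtain equality for centered Ising spins, using a convexity property of that model. See Ali et al. (2026) for later work on non-convex models. Our examples show that equality fails for general index sets.

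We use the synchronization theorem of Panchenko (2018a,b). Mourrat (2021) earlier used synchronization to bound bipartite free energies. The choice of scale in Appendix C is borrowed from De et al. (2024).

The functional in Theorem 4 goes back to Fernique (1978). We have not seen its concavity stated for arbitrary index sets and covariances. Our proof uses the $L^2$ method of Hörmander (1965). Its key lemma is a smooth, weighted analogue of the stability of flat Gaussian partitions (Milman and Xu, 2025; see also Milman and Neeman, 2022). Up to an unspecified constant, Corollary 5 follows from van Handel (2025).

**Outline.** Section 2 collects notation, Section 3 describes the estimates, and Section 4 states the results. Section 5 gives the extremal examples, and Section 6 concludes. The remaining proofs are in the appendices.

## 2. Preliminaries

**Notation.** The letter $C$ denotes an absolute constant that may change between occurrences, and subscripts indicate other dependence. We put $\nu(A,B)=\max_j\|a_j\|\max_k\|b_k\|$. The vector $g$ is standard Gaussian.

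Let $W=(\Gamma+\Gamma^T)/\sqrt2$, where $\Gamma$ is an $n\times n$ standard Gaussian matrix. This is the limit in law of $\sqrt t(S^TS-I)$. For finite sets $U,V$ of unit vectors, define
$$M(U,V)=\mathbb E\max_{u\in U,\,v\in V}u^TWv,\qquad D(U)=\mathbb E\max_{u\in U}u^TWu,\qquad w(U)=\mathbb E\max_{u\in U}\langle g,u\rangle .$$
If $G\sim N(0,K)$, we write $w(K,T)=\mathbb E\max_{i\in T}G_i$.

**Standard facts.** The following can be found in Talagrand (2021), except for the last part of (G1), which is due to Chatterjee (2005).

- **(G1)** Increasing all the increment variances $\mathbb E(G_i-G_j)^2$ increases $w(K,T)$. Also, $|w(K,T)-w(K',T)|\le C\sqrt{\|K-K'\|_\infty\log|T|}$.
- **(G2)** A $\sigma$-Lipschitz function of $g$ deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/2\sigma^2}$. Hence $m$ such functions satisfy $\mathbb E\max_i|Y_i-\mathbb EY_i|\le C\sigma\sqrt{\log 2m}$.
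- **(G3)** There are partitions $\mathcal A_j$ of $U$ with at most $2^{2^j}$ cells such that $\sum_j2^{j/2}\operatorname{diam}\mathcal A_j(u)\le Cw(U)$ for all $u$. Moreover, a centered process whose increments are sub-Gaussian with respect to those of $G$ has expected maximum at most $Cw(K,T)$.

## 3. Methodology

### 3.1 Intuition

As $u$ moves within a tight cluster, $u^TWu$ varies twice as fast as $u^TWv$. Clustered columns of $A$ therefore contribute $\delta_A/2$ to the entrywise error. For orthonormal columns, the ratio of standard deviations is only $\sqrt2$, so the contribution can be $\delta_A/\sqrt2$.

If both matrices have orthonormal columns, however, their contributions add in quadrature. The function $\Psi$ reflects the fact that only one of the two matrices can collect the larger coefficient in full.

### 3.2 Algorithm

> **Algorithm 1 (Error bounds from column lengths).**
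>
> **Input:** the column lengths of $A$ and $B$, initial sketches $S_0A$ and $S_0B$ with $t_0$ rows, and a target size $t\ge t_0$.
>
> 1. Compute $\delta_j=\big|\|S_0a_j\|^2/\|a_j\|^2-1\big|$ and $\delta_k'=\big|\|S_0b_k\|^2/\|b_k\|^2-1\big|$.
> 2. Return
> $$\underline\varepsilon_t=\sqrt{\tfrac{t_0}t}\,\max_{j,k}\|a_j\|\|b_k\|\frac{\delta_j+\delta'_k}2,\qquad \overline\varepsilon_t=\sqrt{\tfrac{t_0}t}\,\max_{j,k}\|a_j\|\|b_k\|\,\Psi(\delta_j,\delta'_k).$$

The two outputs always satisfy $\overline\varepsilon_t\le\sqrt2\,\underline\varepsilon_t$.

### 3.3 Cost

The function $\Psi$ is the larger of two linear forms. Each maximum in step 2 thus reduces to finding the largest inner product between two sets of points in the plane, which can be done with a convex hull. The total cost is $O((d+d')(t_0+\log(d+d')))$, and no resampling is needed. The exact column lengths can be accumulated while the sketch is formed.

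## 4. Main results

**Assumption 1.** The matrices $S$ and $S_0$ are Gaussian sketches with $t\ge t_0\ge\log^3(2dd'/\alpha)$, where $\alpha\in(0,1/2)$. They may be dependent, and $S_0=S$ is allowed.

**Theorem 1.** *For every $\eta\in(0,1)$ there is $C_\eta$ such that, for all $A$ and $B$ and under Assumption 1, the bounds*
$$(1-\eta)\,\underline\varepsilon_t-R\ \le\ \varepsilon_t\ \le\ (1+\eta)\,\overline\varepsilon_t+R,\qquad R=C_\eta\,\nu(A,B)\sqrt{\frac{\log(2/\alpha)}t},$$
*hold with probability at least $1-\alpha$. The same is true with $q_{1-\alpha}(t)$ in place of $\varepsilon_t$.*

For a Gram matrix with unit columns and $S_0=S$, this gives
$$\delta_A\ \le\ \varepsilon_t\ \le\ (1+\eta)\frac{1+\sqrt2}2\,\delta_A+R .$$

**Theorem 2.** *Let $x\ge y>0$ and $(x+y)/2\le z\le\Psi(x,y)$. There are sequences of matrices $A,B$ with unit columns, and numbers $L\to\infty$, such that for any $t\ge\log^3(2dd')$,*
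$$\frac{\sqrt t}{L}\,(\delta_A,\delta_B,\varepsilon_t)\to(x,y,z)\quad\text{in probability.}$$
*There is also such a sequence with $B=A$ and limit $(1,1,(1+\sqrt2)/2)$.*

**Remarks.** The remainder $R$ does not depend on $n$, $d$, or $d'$, whereas the main terms can be of order $\nu(A,B)\sqrt{\log(dd')/t}$. For fixed $\alpha$, the remainder is negligible whenever $\sqrt t\,\underline\varepsilon_t/\nu(A,B)\to\infty$. The constant $C_\eta$ comes from a compactness argument, and we have no explicit value for it.

Theorem 1 is derived from the following comparison.

**Theorem 3.** *For every $\eta>0$ there is $C_\eta$ such that all finite sets $U,V$ of unit vectors, in any dimension, satisfy*
$$\frac{D(U)+D(V)}2\ \le\ M(U,V)\ \le\ (1+\eta)\,\Psi\big(D(U),D(V)\big)+C_\eta .$$

**A concavity theorem.** For a probability vector $\mu$ on $\{1,\dots,p\}$ and $G\sim N(0,K)$, define
$$F_\mu(K)=\inf_{h\in\mathbb R^p}\Big\{\mathbb E\max_i(G_i+h_i)-\langle\mu,h\rangle\Big\}.$$
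By Kantorovich duality, this is the largest value of $\mathbb EG_I$ over random indices $I$ with law $\mu$.

**Theorem 4.** *For every $\mu$, the function $F_\mu$ is concave on the cone of positive semidefinite matrices.*

**Corollary 5.** *Let $X\sim N(0,K)$ and $X'\sim N(0,K')$ have any joint distribution, and let $\lambda\in[0,1]$. For every convex $\phi$,*
$$\mathbb E\phi\big(\lambda X+(1-\lambda)X'\big)\le\mathbb E\phi(G),\qquad G\sim N\big(0,\lambda K+(1-\lambda)K'\big).$$

## 5. Extremal examples

For $s\in(0,1]$, let
$$U(m,s)=\{\sqrt{1-s^2}\,e_0+s\,e_j:\ 1\le j\le m\}.$$
This set is orthonormal when $s=1$, and it is a tight cluster when $s$ is small. Let $\gamma_m$ be the expected maximum of $m$ independent standard Gaussians.

The variables $u^TWu$ consist of a common term plus independent terms of variance $4s^2-2s^4$. Hence
$$w(U(m,s))=s\gamma_m,\qquad D(U(m,s))=\sqrt{4-2s^2}\;s\gamma_m .$$

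Take $U=U(m,s)$, and let $V$ be a copy of $U(m',s')$ in an orthogonal subspace with basis $(e'_k)$. Then
$$\sqrt{1-s'^2}\,w(U)+w(V)\ \le\ M(U,V)\ \le\ w(U)+w(V).$$
For the lower bound, choose $u$ to maximize $u^TWe_0'$, and then optimize over $v$. The upper bound follows from (G1) and the inequality $1-rq\le(1-r)+(1-q)$ for $r,q\le1$. Thus, as $s'\to0$,
$$M(U,V)=(1+o(1))\left(\frac{D(U)}{\sqrt{4-2s^2}}+\frac{D(V)}2\right).\tag{1}$$
The coefficient of $D(U)$ ranges over $(1/2,1/\sqrt2\,]$.

## 6. Conclusions and extensions

For Gaussian sketches, the observed column lengths confine the entrywise error to an interval that is exact to first order. The bootstrap locates the error more precisely, at quadratic cost.

**Extensions.** Three questions remain.

- *Explicit constants.* A quantitative version of Lemma 9 would make $C_\eta$ effective.
- *Other sketches.* Theorem 1 fails as stated for Rademacher sketches, since $A=B=I$ gives $\delta_A=0$. A Gaussian initial sketch may still be informative about them.
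- *Other statistics.* Theorem 2 limits what $\delta_A$ and $\delta_B$ can reveal. It leaves open whether another nearly linear-time statistic estimates $\varepsilon_t$ consistently.

# Appendices

**Outline of appendices.** Appendix A proves Theorem 4 and Corollary 5. Appendix B proves the upper bound of Theorem 3 with a remainder that depends on $|U|$ and $|V|$, and Appendix C removes that dependence. Appendix D proves Theorems 1 and 2.

## A. Proof of the concavity theorem

In Lemma 6 and the proof of Theorem 4, expectations of functions of $x$ are taken under the standard Gaussian measure. Let $\partial_k^*=x_k-\partial_k$ be the adjoint of $\partial_k$. For vector fields $v$ and matrix fields $\Omega$, put
$$\partial^*v=\sum_k\partial_k^*v_k,\qquad(\partial^*\Omega)_i=\sum_k\partial_k^*\Omega_{ik},$$
in the sense of distributions.

**Lemma 6.** *Let $\phi$ be smooth, with bounded Hessian $H\succeq\epsilon I$ for some $\epsilon>0$. If $v\in L^2$ and $\partial^*v=0$, then there is an antisymmetric field $\Omega\in L^2$ such that*
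$$\partial^*\Omega=v,\qquad\mathbb E\operatorname{tr}(\Omega^TH\Omega)\le\mathbb E\,v^THv .$$

*Proof.* For antisymmetric $\Omega$, put $N=H\Omega+\Omega H$ and
$$(\mathcal B\Omega)_{jkl}=\partial_jN_{kl}+\partial_kN_{lj}+\partial_lN_{jk}.$$
The third derivatives of $\phi$ cancel in this cyclic sum. Thus $\mathcal B$ is a first-order operator whose coefficients are entries of $H$.

*Step 1: an a priori estimate.* Let $\Omega$ be smooth with compact support, and put $v=\partial^*\Omega$. Summing over repeated indices, we have
$$\mathbb E\,v^THv=\mathbb E\,\Omega_{ik}H_{ij}\partial_kv_j=\mathbb E\operatorname{tr}(\Omega^TH\Omega)+\mathbb E\,H_{ij}\,\partial_l\Omega_{ik}\,\partial_k\Omega_{jl}.$$
Here we used $\partial_kv_j=\Omega_{jk}+\partial_l^*\partial_k\Omega_{jl}$ and integrated by parts twice. Both times, the derivative of $H$ drops out because it is symmetric and $\Omega$ is antisymmetric.

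At a fixed point, rotate coordinates so that $H=\operatorname{diag}(\lambda_j)$. The last integrand becomes $\sum\lambda_j\,\partial_l\Omega_{jk}\,\partial_k\Omega_{jl}$. Terms with $k=l$ are nonnegative, and the other nonzero terms involve three distinct indices.

For the triple $\{1,2,3\}$, put $a=(\partial_1\Omega_{23},\partial_2\Omega_{31},\partial_3\Omega_{12})$. The triple contributes $-2Q(a)$, where
$$Q(a)=\lambda_1a_2a_3+\lambda_2a_1a_3+\lambda_3a_1a_2 .$$
The matrix of $Q$ has zero trace and positive determinant, so its signature is $(+,-,-)$. Also, $Q(\mathbf 1)=\lambda_1+\lambda_2+\lambda_3>0$, and the associated bilinear form satisfies
$$2Q(a,\mathbf 1)=(\lambda_2+\lambda_3)a_1+(\lambda_1+\lambda_3)a_2+(\lambda_1+\lambda_2)a_3=(\mathcal B\Omega)_{123}.$$
The reverse Cauchy–Schwarz inequality gives $Q(a)\le Q(a,\mathbf 1)^2/Q(\mathbf 1)$. Summing over triples,
$$\mathbb E\operatorname{tr}(\Omega^TH\Omega)\le\mathbb E\,v^THv+\epsilon^{-1}\mathbb E\|\mathcal B\Omega\|^2.\tag{2}$$

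This extends to every $\Omega\in L^2$ with $\partial^*\Omega,\mathcal B\Omega\in L^2$. Indeed, a cutoff at radius $\rho$ commutes with both operators up to errors $O(\|\Omega\|/\rho)$. For compactly supported fields, mollification converges in both graph norms by Friedrichs' lemma.

*Step 2: existence.* Each Hermite component $v^{(k)}$ of $v$ satisfies $\partial^*v^{(k)}=0$. It follows that
$$\Omega_{ij}=\sum_k\frac{\partial_jv_i^{(k)}-\partial_iv_j^{(k)}}{k+1}$$
converges in $L^2$ and solves $\partial^*\Omega=v$.

Among all antisymmetric solutions, take the one minimizing $\mathbb E\operatorname{tr}(\Omega^TH\Omega)$. For any smooth, compactly supported, alternating 3-tensor $\Theta$, the field $\Omega'_{jk}=\partial_l^*\Theta_{jkl}$ satisfies $\partial^*\Omega'=0$. Minimality gives $\mathbb E\,N_{jk}\Omega'_{jk}=0$, which means that $\mathcal B\Omega=0$. Now (2) applies. ∎

**Proof of Theorem 4.** We may discard indices with $\mu_i=0$. By continuity, we may also assume $K\succ0$.

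*Step 1: the second derivative.* The function $\Phi(K,h)=\mathbb E\max_i(G_i+h_i)$ is smooth. Its Hessian $\mathcal L$ in $h$ is the Laplacian of a complete graph with positive weights. Moreover, $\Phi-\langle\mu,h\rangle$ is coercive modulo constant vectors. By the implicit function theorem, $F_\mu$ is smooth.

Let $h$ be a minimizer at $K$. Put $\phi(x)=\max_i(K^{1/2}x+h)_i$, and let $\mathcal C_i$ be the convex cell on which index $i$ is largest. Fix a symmetric matrix $\Delta$ and a vector $a$, and let $X_s\sim N(-sa,I+2s\Delta)$. Then
$$F_\mu\big(K+2sK^{1/2}\Delta K^{1/2}\big)\le\mathbb E\phi(X_s)-\langle\mu,h-sK^{1/2}a\rangle,$$
with equality at $s=0$. It suffices to find $a$ for which the right side has nonpositive second derivative at $0$.

That derivative is $\mathbb E(\mathcal D-\partial_a)^2\phi$, where $\mathcal D=\sum\Delta_{ij}\partial_i\partial_j$ and derivatives are distributional. Choose $a$ so that
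$$\mathbb E\big[1_{\mathcal C_i}\,(x^T\Delta x-\operatorname{tr}\Delta-a^Tx)\big]=0\quad\text{for all }i.\tag{3}$$
This is possible because the map $a\mapsto(\mathbb E1_{\mathcal C_i}a^Tx)_i=\mathcal LK^{1/2}a$ has range $\mathbf 1^\perp$. Since $\partial_a\phi$ is constant on cells, (3) gives $\mathbb E(\mathcal D-\partial_a)\partial_a\phi=0$. It remains to prove
$$\mathbb E\,\mathcal D^2\phi\le\mathbb E\,\partial_a^2\phi.\tag{4}$$

*Step 2: a smooth inequality.* Put $\phi_\epsilon(x)=\mathbb E_g\phi(x+\epsilon g)+\epsilon\|x\|^2/2$, and let $H$ be its Hessian. Let $u=\Delta x+v$ minimize $\mathbb E\,u^THu$ subject to $\partial^*v=0$. Take $\Omega$ from Lemma 6.

The field $H\Delta x+\Delta\nabla\phi_\epsilon$ is the gradient of $x^T\Delta\nabla\phi_\epsilon$, so it is orthogonal to $v$. Therefore
$$2\mathbb E\,v^TH\Delta x=-2\mathbb E\,v^T\Delta\nabla\phi_\epsilon=-2\mathbb E\operatorname{tr}(\Delta H\Omega^T)\ge-\mathbb E\operatorname{tr}(\Delta H\Delta)-\mathbb E\,v^THv,$$
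where the last step uses Cauchy–Schwarz and Lemma 6. Expanding the square and integrating by parts gives
$$\mathbb E\,u^THu\ge\mathbb E\big[x^T\Delta H\Delta x-\operatorname{tr}(\Delta H\Delta)\big]=\mathbb E\,\mathcal D^2\phi_\epsilon .$$

By minimality, $\xi_\epsilon=Hu$ is orthogonal to the kernel of $\partial^*$. In particular, $\mathbb E\,u^THu=2\mathbb E\,\xi_\epsilon^T\Delta x-\mathbb E\,u^THu$. Since $2a^THu-u^THu\le a^THa$, we obtain
$$\mathbb E\,\mathcal D^2\phi_\epsilon\le\mathbb E\,\partial_a^2\phi_\epsilon+2\mathbb E\,\xi_\epsilon^T(\Delta x-a).\tag{5}$$

*Step 3: the limit $\epsilon\to0$.* For any weight $\omega\ge0$,
$$\big(\mathbb E\,\omega\|\xi_\epsilon\|\big)^2\le\mathbb E\,u^THu\cdot\mathbb E\,\omega^2\operatorname{tr}H\le\mathbb E\,x^T\Delta H\Delta x\cdot\mathbb E\,\omega^2\operatorname{tr}H .$$
Integration by parts shows that the right side stays bounded when $\omega=1+\|x\|^2$. It tends to zero when $\omega$ is the indicator of a compact subset of the interior of a cell.

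The field $\xi_\epsilon$ is curl-free, because it is orthogonal to $\partial^*\Omega'$ for every antisymmetric test field $\Omega'$. Along a subsequence, it therefore converges locally as a measure to $\nabla\psi$, where $\psi$ is constant on each cell. The weighted bound controls the tails, so
$$\mathbb E\,\xi_\epsilon^T(\Delta x-a)\to\mathbb E\big[\psi\,\partial^*(\Delta x-a)\big].$$
This limit is zero by (3). Thus (5) implies (4). ∎

**Proof of Corollary 5.** By monotone approximation, assume $\phi(x)=\max_i(\Theta x+h)_i$ for some matrix $\Theta$. Let $I$ be the maximizing index at $\lambda X+(1-\lambda)X'$, and let $\mu$ be its law. The left side is at most
$$\lambda F_\mu(\Theta K\Theta^T)+(1-\lambda)F_\mu(\Theta K'\Theta^T)+\langle\mu,h\rangle .$$
By Theorem 4 and the definition of $F_\mu$, this is at most $\mathbb E\phi(G)$. ∎

## B. The upper bound for sets of given size

**Proposition 7.** *For every $\epsilon>0$ there is $C_\epsilon$ such that, whenever $N\ge1$ is an integer and $|U|,|V|\le e^N$,*
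$$M(U,V)\le\Psi\big(D(U),D(V)\big)+\epsilon\sqrt N+C_\epsilon .$$

The overlap of two pairs $(u,v)$ and $(u',v')$ is the matrix
$$O=\begin{pmatrix}r&c\\c'&q\end{pmatrix}=\begin{pmatrix}\langle u,u'\rangle&\langle u,v'\rangle\\\langle v,u'\rangle&\langle v,v'\rangle\end{pmatrix}.$$
The processes $u^TWv$ and $\frac12(u^TWu+v^TWv)$ have respective covariances
$$\kappa_1=rq+cc',\qquad\kappa_2=\tfrac12(r^2+q^2+c^2+c'^2).$$
These satisfy
$$\kappa_2-\kappa_1=\tfrac12(r-q)^2+\tfrac12(c-c')^2.\tag{6}$$

### B.1 Three lemmas

The first lemma transfers concavity from $F_\mu$ to ordinary expected maxima.

**Lemma 8.** *Let $K_1,\dots,K_k$ be covariances on a finite set $T$, with variances at most $\sigma^2$. Put $\Lambda=\sigma\sqrt{2\log|T|}$, and let $\epsilon\in(0,1)$. There are $T'\subset T$ and a law $\mu$ on $T'$ such that*
$$w(K_1,T')\ge w(K_1,T)-C_{k,\epsilon}\,\sigma,\qquad 0\le w(K_l,T')-F_\mu(K_l)\le2\epsilon\Lambda\quad(l\le k).$$

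*Proof.* Let $\pi$ be the law of a maximizer of the first process. Start from $T'=T$. Whenever a subset of $T'$ has at least an $\epsilon$ fraction of its $\pi$-mass and lowers some $w(K_l,\cdot)$ by more than $\epsilon\Lambda$, replace $T'$ by that subset.

All these expected maxima lie in $[0,\Lambda]$, so there are at most $k/\epsilon$ replacements. Hence $\pi(T')\ge\epsilon^{k/\epsilon}$. For the first process, $\max_T-\max_{T'}$ is $2\sigma$-Lipschitz and vanishes with at least this probability. The first claim follows from (G2).

Let $\mu=\pi(\cdot\mid T')$. Given $h$, put $T_i=\{j\in T':h_j\ge h_i\}$. Then
$$\mathbb E\max_{j\in T'}(G_j+h_j)-h_i\ge w(K_l,T_i)\ge0 .$$
The indices $i$ with $\mu(T_i)<\epsilon$ have total mass less than $\epsilon$. All other indices satisfy $w(K_l,T_i)\ge w(K_l,T')-\epsilon\Lambda$. Averaging over $i\sim\mu$ gives the lower bound on $F_\mu$, and taking $h=0$ gives the upper bound. ∎

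Call a set of symmetric positive semidefinite matrices a *chain* if it is totally ordered in the semidefinite order.

**Lemma 9 (after Panchenko).** *Let $T_N$ be finite families of pairs of unit vectors, all with the same inner product. Let $H_N$ be centered Gaussian processes on $T_N$ with variances $O(N)$. There are centered Gaussian processes $p_N$, independent of $H_N$ and with variances $o(N)$, with the following property. Draw two pairs independently from the Gibbs measure proportional to $e^{H_N+p_N}$. Then every subsequential limit of the unconditional law of their overlap is supported on a chain.*

*Proof.* We use the following result of Panchenko (2018a, Theorem 3; 2018b, Theorem 4). Consider a limiting array $(O_{ij})$ of overlaps of independent Gibbs samples, with constant diagonal blocks. Suppose that it satisfies the Ghirlanda–Guerra identities
$$\mathbb E\,Y\zeta(O_{1,k+1})=\frac1k\,\mathbb EY\,\mathbb E\zeta(O_{12})+\frac1k\sum_{j=2}^k\mathbb E\,Y\zeta(O_{1j})\tag{7}$$
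for all $k\ge2$, all bounded functions $Y$ of $(O_{ij})_{i,j\le k}$, and all bounded $\zeta$ invariant under transposition. Then $O_{12}$ is almost surely a deterministic nondecreasing function of its trace, with symmetric positive semidefinite values.

The identities are enforced by the usual perturbation (Panchenko, 2013, Section 3.2). Let $\zeta_l$ enumerate the nonconstant monomials in
$$r,\qquad q,\qquad(r+q+c+c')/4,\qquad\kappa_1/2 .$$
These are covariances bounded by one, with constant diagonal. Together with the constants, they span a dense subspace of the continuous functions invariant under transposition. Let $g_l$ be independent processes with these covariances, and put
$$p_N=N^{3/8}\sum_l2^{-l}x_lg_l,\qquad x_l\in[0,3].$$

Let $\varphi$ be the log partition function, viewed as a function of $x_l$. It is convex, and it satisfies $\mathbb E|\varphi-\mathbb E\varphi|=O(\sqrt N)$ and $0\le\mathbb E\varphi'=O(N^{3/4})$. Consequently $\int_1^2\mathbb E\varphi''=O(N^{3/4})$. Difference quotients with step $N^{-1/8}$ give $\int_1^2\mathbb E|\varphi'-\mathbb E\varphi'|=O(N^{5/8})$. Writing $\langle\cdot\rangle$ for Gibbs averages, these two bounds yield
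$$\int_1^2\mathbb E\big\langle|g_l-\mathbb E\langle g_l\rangle|\big\rangle\,dx_l=O_l(N^{1/4}).$$
We can therefore choose $x_l=x_l(N)\in[1,2]$ so that every integrand is $o(N^{3/8})$. Gaussian integration by parts in $\mathbb E\langle Yg_l\rangle-\mathbb E\langle Y\rangle\mathbb E\langle g_l\rangle$, with $g_l$ evaluated at the first sample, gives (7) for $\zeta_l$ in the limit. Density gives the general case. ∎

The last lemma is the source of the constant. For $s\in[0,1]$, define $a_s$ and $b_s$ by
$$\sqrt{1+a_s}=(1-s)\sqrt2+s,\qquad\sqrt{1+b_s}=(1-s)+s\sqrt2 .$$

**Lemma 10.** *Let $\mathcal S\subset[0,1]^2$ be totally ordered coordinatewise, and let $s\in[0,1]$. At least one of the following inequalities holds on all of $\mathcal S$:*
$$(q-r)_+^2\le a_s(1-r^2),\qquad(r-q)_+^2\le b_s(1-q^2).$$

*Proof.* Suppose that the first fails at $(r_1,q_1)$ and the second at $(r_2,q_2)$. By symmetry, assume $(r_1,q_1)\le(r_2,q_2)$, and put $x=q_1$. Since $q_1-r_1\le x(1-r_1)$, we have $a_s<x^2$. Also,
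$$b_s<\frac{1-q_2}{1+q_2}\le\frac{1-x}{1+x}.$$
Therefore
$$1+\sqrt2=\sqrt{1+a_s}+\sqrt{1+b_s}<\sqrt{1+x^2}+\sqrt{2/(1+x)} .$$
The last expression is convex in $x$ and equals $1+\sqrt2$ at both $0$ and $1$. This is a contradiction. ∎

### B.2 Proof of Proposition 7

All three expected maxima are $O(\sqrt N)$. It therefore suffices to take a sequence with $N\to\infty$ and
$$N^{-1/2}\big(M(U,V),D(U),D(V)\big)\to(m_*,d_1,d_2),$$
and to show that $m_*\le\Psi(d_1,d_2)$. We pass to subsequences freely.

*Step 1: a finite family of covariances.* Fix $\eta\in(0,1/2)$. The function $(q-r)|q-r|/(2-r^2-q^2)$ extends continuously to $[0,1]^2$. Hence there is a polynomial $P$ with
$$\big|P(r,q)-(q-r)|q-r|\big|\le\eta\,(2-r^2-q^2)\quad\text{on }[0,1]^2.\tag{8}$$
In particular, $P(1,1)=0$. Put $\kappa_3=r^2/2$ and $\kappa_4=q^2/2$, and let $\kappa_5,\dots,\kappa_m$ be the nonconstant monomials of $P$. For $z\in[0,2]^m$, let $K_z=\sum_lz_l\kappa_l$.

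*Step 2: a concave limit.* Split $U\times V$ into $N$ classes on which $\langle u,v\rangle$ varies by at most $2/N$. By (G2), one class retains the expected maximum for $\kappa_1$ up to $O(\sqrt{\log N})$.

Apply Lemma 8 to this class, using $\kappa_1$ and the covariances $K_z$ for the first $k$ rational points $z$. Let $k\to\infty$ and $\epsilon\to0$ slowly with $N$. This produces sets $T_N$, and we define
$$f_N(z)=N^{-1/2}\,w(K_z,T_N).$$
These functions are nondecreasing in each coordinate. As functions of $(\sqrt{z_1},\dots,\sqrt{z_m})$, they are convex and uniformly Lipschitz. So we may assume that $f_N\to f$ uniformly.

Lemma 8 gives $f(e_1)=m_*$. Together with Theorem 4, it also shows that $f$ is concave. Concavity in $z_l$ and convexity in $\sqrt{z_l}$ force the one-sided partial derivatives to agree. Thus $f$ is continuously differentiable on $(0,2)^m$.

*Step 3: the gradient.* We may assume that $\langle u,v\rangle\to\rho$ uniformly on $T_N$. Move the second vector of each pair by $o(1)$ so that $\langle u,v\rangle=\rho$ exactly. By (G1), this does not change $f$. Let $O_*$ be the common self-overlap.

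We claim that for each $z\in(0,2)^m$ there are finite measures $\pi_\beta$, each supported on a chain, such that
$$\partial_lf(z)=\lim_{\beta\to\infty}\int\big(\kappa_l(O_*)-\kappa_l(O)\big)\,d\pi_\beta(O)\qquad(l\le m).\tag{9}$$
To see this, let $G_z\sim N(0,K_z)$ and take $p_N$ from Lemma 9 for $H_N=\beta\sqrt N\,G_z$. Keeping $p_N$ fixed, define
$$f_{N,\beta}(z')=\frac1{\beta N}\,\mathbb E\log\sum_{T_N}\exp\big(\beta\sqrt N\,G_{z'}+p_N\big).$$
This function is convex in $\sqrt{z'}$, and it is within $2/\beta+o(1)$ of $f$. Since $f$ is differentiable, comparison with difference quotients shows that $\nabla f_{N,\beta}(z)\to\nabla f(z)$ as $N\to\infty$ and then $\beta\to\infty$. Integration by parts gives
$$\partial_lf_{N,\beta}(z)=\tfrac\beta2\,\mathbb E\big\langle\kappa_l(O_*)-\kappa_l(O_{12})\big\rangle .$$
Taking $\pi_\beta$ to be $\beta/2$ times a limiting overlap law proves (9).

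*Step 4: choosing the point of comparison.* Fix $\tau\in(0,1/2)$, and consider the path
$$z(s)=e_2+(a_s+\eta)e_3+(b_s+\eta)e_4+\tau\mathbf 1,\qquad s\in[0,1].$$
The covariance $\kappa_2+a\kappa_3+b\kappa_4$ belongs to the process
$$\tfrac12u^T(W+\sqrt a\,W')u+\tfrac12v^T(W+\sqrt b\,W'')v,$$
where $W'$ and $W''$ are independent copies of $W$. Its expected maximum over $U\times V$ is $\frac12\sqrt{1+a}\,D(U)+\frac12\sqrt{1+b}\,D(V)$. For $(a,b)=(a_s,b_s)$ this is affine in $s$, so
$$f(z(s))\le\Psi(d_1,d_2)+C\sqrt\eta+C_m\sqrt\tau\quad\text{for all }s.\tag{10}$$

Using the measures from (9) at $z(s)$, define
$$I=\int\big[(q-r)_+^2-a_s(1-r^2)\big]d\pi_\beta,\qquad J=\int\big[(r-q)_+^2-b_s(1-q^2)\big]d\pi_\beta,$$
and $Z=\int(2-r^2-q^2)\,d\pi_\beta$.

On a chain we have $c=c'$, and the points $(r,q)\in[0,1]^2$ are totally ordered. Concavity, (6), and $\nabla f\ge0$ give
$$m_*-f(z(s))\le\nabla f(z(s))\cdot(e_1-z(s))\le\tfrac12\lim_\beta\,(I+J-\eta Z).$$
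Lemma 10 gives $\min(I,J)\le0$, and hence $I+J\le|I-J|$. It remains to find $s$ for which $|I-J|\le\eta Z+o(1)$ as $\beta\to\infty$.

Put
$$\chi(s)=\lim_\beta\int\big[P-a_s(1-r^2)+b_s(1-q^2)\big]\,d\pi_\beta .$$
By (9), this is a linear combination of the partial derivatives of $f$ at $z(s)$, so it is continuous in $s$. By (8), we have $|I-J-\chi(s)|\le\eta Z+o(1)$. There are three cases.

- If $\chi$ has a zero, take $s$ to be that zero.
- If $\chi>0$ everywhere, take $s=0$. Then $(a_s,b_s)=(1,0)$, so $I\le0\le J$. Hence $-\eta Z-o(1)\le I-J\le0$.
- If $\chi<0$ everywhere, take $s=1$ and argue symmetrically.

In every case $m_*\le f(z(s))$. Apply (10), let $\tau\to0$, and then let $\eta\to0$. ∎

## C. Proof of Theorem 3

By (6), the process $u^TWv$ has the same variances as $\frac12(u^TWu+v^TWv)$ and smaller covariances. The lower bound follows from (G1).

For the upper bound, put $w=w(U)+w(V)+1$. The increments of $|\langle g,u\rangle|$ are sub-Gaussian at scale $\min_\pm\|u\pm u'\|\le\sqrt{2(1-r^2)}$. The increments of $u^TWu$ have variance $4(1-r^2)$. So (G3) gives
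$$w\le C\big(D(U)+D(V)+1\big).\tag{11}$$

*Step 1: choosing a scale.* Fix a large integer $L$, and let $j_0$ be the least integer with $2^{j_0/2}\ge w$. Take the partitions in (G3) for $U$ and for $V$. For each pair $(u,v)$, there is $j\in[j_0,j_0+L)$ at which both of its cells have diameter at most
$$\theta_j=Cw\,2^{-j/2}/L\le C/L .$$
At each of these levels, group the cells $E$ of diameter at most $\theta_j$ according to $w(E)$, using $L$ intervals of length $w/L$. This covers $U\times V$ by at most $L^3$ product sets. By (G2), one of them satisfies
$$M(U',V')\ge M(U,V)-C_L .$$

Let $j$ be its level, and put $\theta=\theta_j$. Its cells $E\subset U'$ and $E'\subset V'$ have widths in intervals $[h,h+w/L]$ and $[h',h'+w/L]$, respectively. Choose one point from each cell, forming sets $U_0$ and $V_0$.

Within a cell, or a pair of cells, the maximum minus the value at the chosen point is a $C\theta$-Lipschitz function of $\Gamma$. Since $\theta2^{j/2}=Cw/L$, (G2) gives
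$$M(U',V')\le M(U_0,V_0)+\max_{E,E'}M(E,E')+Cw/L,$$
$$D(U)\ge D(U_0)+\min_ED(E)-Cw/L,$$
and the analogous bound for $V$.

*Step 2: inside the cells.* On $E$, the increment variances of $u^TWu$ equal $(4-\|u-u'\|^2)\|u-u'\|^2$. Hence
$$D(E)\ge\sqrt{4-\theta^2}\,w(E)\ge2h-Cw/L .$$

Let $u_0\in E$ and $v_0\in E'$ be the chosen points. On $E\times E'$, the increment variances of $u^TWv$ exceed those of $u^TWv_0+u_0^TWv$ by at most $C\theta(\|u-u'\|^2+\|v-v'\|^2)$. Since $Wv_0\sim N(0,I+v_0v_0^T)$, and similarly for $Wu_0$, (G1) gives
$$M(E,E')\le w(E)+w(E')+2+C\sqrt\theta\,w\le h+h'+2+Cw/\sqrt L .$$

*Step 3: conclusion.* Apply Proposition 7 to $U_0$ and $V_0$, with $N=2^j\le2^{L+1}w^2$ and $\epsilon=2^{-L}$. The function $\Psi$ is monotone and Lipschitz, and it satisfies
$$\Psi(x,y)+h+h'\le\Psi(x+2h,y+2h').$$
Combining the bounds above, we obtain
$$M(U,V)\le\Psi\big(D(U),D(V)\big)+Cw/\sqrt L+C_L .$$
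By (11), taking $L$ large completes the proof. ∎

## D. Proofs of Theorems 1 and 2

**Lemma 11.** *Let $T$ consist of $p$ pairs of unit vectors. Suppose that $t\ge\log^3(2p)$ and $1\le x\le3t$. With probability at least $1-e^{-x}$,*
$$\Big|\sqrt t\,\max_T\big|u^T(S^TS-I)v\big|-\mathbb E\max_Tu^TWv\Big|\le C\sqrt x .$$

*Proof.* Let $Z_1,\dots,Z_{2p}$ be the variables $\pm\sqrt t\,u^T(S^TS-I)v$, viewed as functions of the standard Gaussian matrix $\sqrt t\,S$. Let $K$ be their covariance, and put $Z_*=\max_iZ_i$.

Each $Z_i$ is a centered quadratic form. Therefore
$$\mathbb EZ_i\varphi(Z)=\sum_j\mathbb E\,\tau_{ij}\,\partial_j\varphi(Z),\qquad\tau_{ij}=\tfrac12\langle\nabla Z_i,\nabla Z_j\rangle .$$
Each $\tau_{ij}$ is an average of $t$ independent variables with mean $K_{ij}$ and bounded sub-exponential norm. Bernstein's inequality gives $\mathbb E\|\tau-K\|_\infty\le C\sqrt{\log(2p)/t}$.

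Following Nourdin, Peccati, and Viens (2014), apply the function $y\mapsto\beta^{-1}\log\sum_ie^{\beta y_i}$ along $\sqrt s\,Z+\sqrt{1-s}\,G$, where $G\sim N(0,K)$ is independent of $Z$. The absolute entries of its Hessian sum to at most $2\beta$, so
$$\big|\mathbb EZ_*-\mathbb E\max_iG_i\big|\le2\beta^{-1}\log(2p)+\beta\,\mathbb E\|\tau-K\|_\infty .$$
For $\beta=\log(2p)$, this is at most $C$. By (G2), $\mathbb E\max_iG_i$ is within $C$ of $\mathbb E\max_Tu^TWv$.

Finally, $\|\nabla Z_*\|\le\max_T(\|Su\|+\|Sv\|)$, and the right side has $L^x$ norm at most $C$. The Gaussian moment inequality of Pisier (1986) gives
$$\|Z_*-\mathbb EZ_*\|_{L^x}\le C\sqrt x\,\big\|\|\nabla Z_*\|\big\|_{L^x}\le C\sqrt x .$$
Markov's inequality finishes the proof. ∎

**Proof of Theorem 1.** Group the columns of $A$ by length into geometric intervals of ratio $1+\eta$, starting from the largest length. Let $U_l$ be the normalized columns in the $l$th nonempty group, and let $\lambda_l$ be the upper endpoint of its interval. Define $V_k$ and $\lambda_k'$ in the same way for $B$. Then
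$$\lambda_l\lambda_k'\le\nu(A,B)\,(1+\eta)^{2-l-k}.$$

For each $(l,k)$, apply Lemma 11 three times with $x_{lk}=\log(12l^2k^2/\alpha)\le3t_0$: to $U_l\times V_k$ with the sketch $S$, and to the diagonals of $U_l$ and $V_k$ with the sketch $S_0$. All the conclusions hold together with probability at least $1-\alpha$. Moreover,
$$\lambda_l\lambda_k'\sqrt{x_{lk}}\le C_\eta\,\nu(A,B)\sqrt{\log(2/\alpha)} .$$

On this event, the variables $\sqrt t\,\underline\varepsilon_t$, $\sqrt t\,\varepsilon_t$, and $\sqrt t\,\overline\varepsilon_t$ agree respectively with
$$\max_{l,k}\lambda_l\lambda_k'\frac{D(U_l)+D(V_k)}2,\qquad\max_{l,k}\lambda_l\lambda_k'M(U_l,V_k),\qquad\max_{l,k}\lambda_l\lambda_k'\Psi\big(D(U_l),D(V_k)\big),$$
up to a factor $(1+\eta)^2$ and an additive term $C_\eta\nu(A,B)\sqrt{\log(2/\alpha)}$. Theorem 3 compares these three numbers, and the bounds follow after adjusting $\eta$.

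We have also placed $\varepsilon_t$ in a deterministic closed interval with probability at least $1-\alpha>1/2$. That interval contains $q_{1-\alpha}(t)$, which proves the last assertion. ∎

**Proof of Theorem 2.** Use the sets from Section 5 as columns. Let $s'\to0$, and choose $s$ so that
$$\frac x{\sqrt{4-2s^2}}+\frac y2\to z .$$
Since $\gamma_m\to\infty$ with bounded increments, we can choose $m$ and $m'$ so that $D(U)\sim xL$ and $D(V)\sim yL$. Equation (1) and Lemma 11 give the first assertion.

For the second, take $x=y=s=1$, and let $A=B$ have the columns $U\cup V$. By (G2), $D(U\cup V)\sim L$. Also,
$$M(U\cup V,U\cup V)\ge M(U,V)\sim\tfrac{1+\sqrt2}2\,L,$$
and Theorem 3 gives the matching upper bound. Lemma 11 completes the proof. ∎
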